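# Worst-Case Conservatism of the Scaled Relative Graph Gain Bound for Systems in LFR Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The incremental $L_2$-gain of a nonlinear system in *Linear Fractional Representation* (LFR) form can be bounded by combining the *Scaled Relative Graph* (SRG) of the nonlinearity with the SRGs of the four, generally non-square, blocks of the linear part. The outcome depends on a loop transformation, and we ask how good the best outcome is. We consider a stable linear time-invariant part and $d$ causal nonlinear blocks, each known only through a disk that contains its SRG. If the optimally scaled loop gain is at most $\rho<1$, then the best SRG bound exceeds the worst-case gain by at most an explicit factor $c_d(\rho)$, which grows as $\mathrm e\,d\,(1+\rho)/(1-\rho)$. This factor is independent of the state and signal dimensions, and constant diagonal scalings suffice to obtain it. For every $d$ and $\rho$ it is the best possible factor, even if stable dynamic loop shifts and stable, stably invertible multipliers are allowed. For feedforward interconnections, $d$ can be replaced by the number of layers. The proof rests on a sharp bound for the condition number of diagonal scalings.

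## 1 Introduction

Graphical analysis of feedback systems works by keeping one picture per component and discarding everything else. For nonlinear systems, the *Scaled Relative Graph* (SRG) [2] provides such a picture, and its interconnection rules give stability tests and incremental gain bounds [3]. To use such a bound in design, one needs to know how much accuracy has been lost.

Krebbekx, Tóth and Das [1] extended the SRG to non-square operators. Their main application is a gain bound for systems in *Linear Fractional Representation* (LFR) form, obtained by replacing each of the five operators in

$$R=G_{\rm yu}+G_{\rm yw}(\Phi^{-1}-G_{\rm zw})^{-1}G_{\rm zu}\tag{1}$$

by its SRG. In one of their examples, two loop transformations of the same system give the bounds 6.13 and 2.33. They leave the choice of transformation open.

Other work compares graphical *stability* tests for linear systems [6], proves necessity of such tests for uncertainty described by SRG regions [7], and exploits multivariable structure to tighten scaled graph analysis [5]. In the context of nonlinear Bode diagrams, [8] notes that the method of [1] can be conservative and uses *Integral Quadratic Constraints* (IQCs) instead. We know of no earlier estimate, from above or below, for the conservatism of the optimized LFR gain bound.

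In this paper, we determine its worst-case value. Let $\Phi$ consist of $d$ causal blocks with SRGs in the unit disk, and let the optimally scaled norm of the stable operator $G_{\rm zw}$ be at most $\rho<1$. We optimize the SRG bound over stable loop shifts and stable, stably invertible multipliers, and divide it by the worst-case gain over all such $\Phi$. The supremum of this ratio over all plants is $1+1/(1-\rho)$ for $d=1$, and

$$c_d(\rho)=1+\min_{\rho<\sigma<1}\ \frac{\sigma(1-\rho^2)}{(1-\sigma)(\sigma^2-\rho^2)}\left(\frac{1-\rho\sigma}{\sigma-\rho}\right)^{d-2}$$

for $d\ge2$. Thus the method has a guarantee that does not depend on the order of the plant. In the worst case, however, it loses a factor proportional to $d/(1-\rho)$.

The mechanism is a trade-off. A diagonal scaling can shrink $G_{\rm zw}$, but the product of the outer factors in (1) may then grow by the condition number of the scaling. It is known when optimal scalings exist and form a bounded set [11], and exponential condition bounds are known for matrix balancing [12]. We find the exact trade-off, using interpolation of quadratic norms by operator monotone functions [13, 14]. The extremal matrix is the one used to maximize powers of contractions with a given spectral radius [15]. To show that dynamic loop transformations do no better, we give $G_{\rm zw}$ a right half-plane zero, at which every stable loop shift loses its effect.

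Two examples illustrate the results. In a cascade of ten nonlinearities, the best scaling loses a factor of almost 26. In contrast, the bound 2.33 from [1] is within 1% of the worst-case gain.

Section 2 introduces the setting and the problem. Section 3 solves the scaling problem. The guarantee is proven in Section 4 and its sharpness in Section 5. Section 6 contains the examples, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and Conventions

Let $L_2^n$ be the space of square integrable signals $[0,\infty)\to\mathbb R^n$, and let $RH_\infty$ denote the proper, stable, real rational transfer matrices. These are identified with *Linear Time-Invariant* (LTI) operators, and $\|\cdot\|$ denotes the induced norm, which equals the $H_\infty$ norm. The incremental gain, i.e., the Lipschitz constant, of an operator $R$ is $\Gamma(R)$.

The closed disk with diameter $[\alpha,\beta]\subset\mathbb R$ is $\mathbb D_{[\alpha,\beta]}$, and $\mathbb D:=\mathbb D_{[-1,1]}$. The radius of $\mathcal C\subseteq\mathbb C$ is $\operatorname{rad}\mathcal C:=\sup_{\zeta\in\mathcal C}|\zeta|$. The $i$th unit vector is $\mathbf e_i$.

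We write $P_T$ for truncation to $[0,T]$ and $S_T$ for delay by $T$. Delays commute with LTI operators, and

$$\langle a,S_Tb\rangle\to0\quad\text{as }T\to\infty.\tag{2}$$

### 2.2 The Scaled Relative Graph

Following [1], the inner product of two signals of different dimensions is taken after appending zero channels to the shorter one. For $a\ne0$, let

$$\zeta(a,b):=\frac{\langle a,b\rangle+j\sqrt{\|a\|^2\|b\|^2-\langle a,b\rangle^2}}{\|a\|^2}.$$

The set $\operatorname{SRG}(R)$ consists of the points $\zeta(u_1-u_2,Ru_1-Ru_2)$ with $u_1\ne u_2$, and their conjugates. Its radius is $\Gamma(R)$. Sets are inverted by $\zeta\mapsto1/\bar\zeta$, which exchanges $0$ and $\infty$ and maps $\zeta(a,b)$ to $\zeta(b,a)$. Splitting $b$ and $b'$ into components parallel and orthogonal to $a$ gives

$$|\zeta(a,b)-\zeta(a,b')|\le\|b-b'\|/\|a\|.\tag{3}$$

### 2.3 Nonlinear Systems in LFR Form

For a plant $G\in RH_\infty$, consider the system $y=R_\Phi u$ defined by

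$$z=G_{\rm zw}w+G_{\rm zu}u,\qquad y=G_{\rm yw}w+G_{\rm yu}u,\qquad w=\Phi z.$$

Here $\Phi$ belongs to the class $\mathcal F$ of operators $\operatorname{diag}(\phi_1,\dots,\phi_d)$ whose blocks are causal and satisfy $\phi_i(0)=0$ and $\operatorname{SRG}(\phi_i)\subseteq\mathbb D$. The blocks have fixed dimensions and may be dynamic and non-square. A square block with SRG in $\mathbb D_{[\alpha,\beta]}$, such as a scalar function with slopes in $[\alpha,\beta]$, takes this form after subtracting the center and dividing by the radius.

A *scaling* is a matrix $D=\operatorname{diag}(D_1I,\dots,D_dI)$ with scalars $D_i>0$, sized to act on $z$ or on $w$. Its condition number is $\operatorname{cond}D:=\max_iD_i/\min_iD_i$. Note that $D\mathcal FD^{-1}=\mathcal F$. We assume throughout that the *scaled loop gain*

$$\rho(G):=\inf_D\|DG_{\rm zw}D^{-1}\|$$

is less than one. By the incremental small-gain theorem [16], the loop is then well-posed, with gains bounded uniformly over $\mathcal F$. The *worst-case gain*

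$$\gamma_\star(G):=\sup_{\Phi\in\mathcal F}\Gamma(R_\Phi)$$

is the best bound available to any method that knows the blocks only through their disks. It equals the IQC bound with constant diagonal multipliers, by the following known result [9, 10]. The Appendix gives a proof in our setting.

**Proposition 1.** *Let $\rho(G)<1$ and $\gamma>0$. If a scaling $D$ satisfies*

$$\left\|\begin{pmatrix}DG_{\rm zw}D^{-1}&DG_{\rm zu}\\ \gamma^{-1}G_{\rm yw}D^{-1}&\gamma^{-1}G_{\rm yu}\end{pmatrix}\right\|\le1,\tag{4}$$

*then $\gamma_\star(G)\le\gamma$. Conversely, such a $D$ exists if $\gamma$ exceeds the supremum of $\Gamma(R_\Phi)$ over the linear $\Phi\in\mathcal F$.*

### 2.4 Loop Transformations and the SRG Bound

A *loop transformation* consists of a shift $K$ and square multipliers $V,W$ such that $K$, $V^{\pm1}$, $W^{\pm1}$ and $H:=(I-G_{\rm zw}K)^{-1}$ lie in $RH_\infty$. In the variables $\tilde z=Vz$ and $\tilde w=W(w-Kz)$, the same system $R_\Phi$ has the LFR

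$$\begin{aligned}\tilde\Phi&=W(\Phi-K)V^{-1},\\ \tilde G_{\rm zw}&=VHG_{\rm zw}W^{-1},&\tilde G_{\rm zu}&=VHG_{\rm zu},\\ \tilde G_{\rm yw}&=G_{\rm yw}(I+KHG_{\rm zw})W^{-1},&\tilde G_{\rm yu}&=G_{\rm yu}+G_{\rm yw}KHG_{\rm zu}.\end{aligned}\tag{5}$$

The condition on $H$ says that $\tilde G$ is stable. This class contains the constant shifts and scalings used in [1], as well as all permutations of the loop channels.

Let $\mathcal B$ be any set that contains $\operatorname{SRG}(\tilde\Phi)$ for all $\Phi\in\mathcal F$, and define

$$\mathcal G_\tau:=\operatorname{SRG}(\tilde G_{\rm yu})+\operatorname{SRG}(\tilde G_{\rm yw})\big(\mathcal B^{-1}-\tau\operatorname{SRG}(\tilde G_{\rm zw})\big)^{-1}\operatorname{SRG}(\tilde G_{\rm zu}).\tag{6}$$

Each sum and product carries the chord or arc completion of [1]. We need only two properties of these completions. The completed operation contains the plain Minkowski operation. It is also contained in the plain operation with one operand replaced by an enclosing disk centered at the origin.

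By [1, Sec. 4.2], if $\sup_{\tau\in[0,1]}\operatorname{rad}\mathcal G_\tau<\infty$, then $\Gamma(R_\Phi)\le\operatorname{rad}\mathcal G_1$ for all $\Phi\in\mathcal F$. Let $\gamma_{\rm SRG}(G)$ be the infimum of $\operatorname{rad}\mathcal G_1$ over all $K,V,W,\mathcal B$ that meet this condition. Then $\gamma_\star(G)\le\gamma_{\rm SRG}(G)$.

**Problem statement:** How large can $\gamma_{\rm SRG}(G)/\gamma_\star(G)$ be? Condition (4) concerns the SRG radius of the undivided scaled plant, so this ratio measures the cost of treating the four blocks of $G$ separately.

## 3 Well-Conditioned Scalings

### 3.1 The Constants

For $0\le\rho<1$ and $\sigma>\rho$ with $\rho\sigma<1$, set $\kappa_1:=1$ and

$$\theta:=\frac{\sigma-\rho}{1-\rho\sigma},\qquad \kappa_d(\rho,\sigma):=\frac{\sigma(1-\rho^2)}{\sigma^2-\rho^2}\,\theta^{2-d}\quad(d\ge2).$$

Note that $\sigma=(\rho+\theta)/(1+\rho\theta)$ and $\kappa_d(\rho,1)=1$. Define

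$$c_d(\rho):=1+\inf_{\rho<\sigma<1}\frac{\kappa_d(\rho,\sigma)}{1-\sigma}.\tag{7}$$

**Lemma 1.** *We have $c_1(\rho)=1+1/(1-\rho)$. For $d\ge2$,*

$$\mathrm e\Big(d-\frac32\Big)\frac{1+\rho}{1-\rho}\ \le\ c_d(\rho)-1\ \le\ \frac{d^d}{(d-1)^{d-1}}\,\frac{1+\rho}{1-\rho}\ <\ \mathrm e\,d\,\frac{1+\rho}{1-\rho},$$

*and the second inequality is an equality for $\rho=0$.*

*Proof.* The case $d=1$ is immediate, so let $d\geq 2$ and $\rho<\sigma<1$. Since $\sigma(1-\rho^2)\le(\sigma+\rho)(1-\rho\sigma)$, we have $\kappa_d\le\theta^{1-d}$. Also, $1-\sigma=(1-\rho)(1-\theta)/(1+\rho\theta)$. Hence

$$\frac{\kappa_d}{1-\sigma}\le\frac{1+\rho}{1-\rho}\,\frac{\theta^{1-d}}{1-\theta},$$

with equality for $\rho=0$. The right-hand side is minimal at $\theta=1-1/d$, which gives the upper bounds.

For the lower bound, observe that

$$-\sigma\frac{\partial\log\kappa_d}{\partial\sigma}=\frac{\sigma^2+\rho^2}{\sigma^2-\rho^2}+\frac{(d-2)(1-\rho^2)}{1+\rho^2-\rho(\sigma+1/\sigma)}$$

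is nonincreasing on $(\rho,1]$. Its value at $\sigma=1$ is at least $N:=(d-\frac32)\frac{1+\rho}{1-\rho}$, so $\kappa_d\ge\sigma^{-N}$. With $\sigma=\mathrm e^{-x}$, we obtain $\kappa_d/(1-\sigma)\ge\mathrm e^{Nx}/x\ge\mathrm eN$. ∎

### 3.2 Construction of the Scaling

A scaling that reduces the norm of a contraction to $\rho$ may be arbitrarily ill-conditioned. The next lemma shows that any level $\sigma>\rho$ can be reached at a bounded cost.

**Lemma 2.** *Let $0<\rho<\sigma<1$, and let $A$ be a linear operator from the $w$-space to the $z$-space with $\|A\|\le1$. Suppose that $\|D'AD'^{-1}\|\le\rho$ for a scaling $D'$ that takes at most $\ell$ distinct values. Then there is a scaling $D$ with*

$$\|DAD^{-1}\|\le\sigma,\qquad\operatorname{cond}D\le\kappa_\ell(\rho,\sigma).$$

*Proof.* For $\ell=1$, take $D=I$. For $\ell\ge2$, put $Q=D'^2$, so that

$$A^*A\preceq I,\qquad A^*QA\preceq\rho^2Q.\tag{8}$$

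List the values of $Q$ as $q_1\le\dots\le q_\ell$, with repetitions if needed. With $\beta:=(\sigma^2-\rho^2)/(1-\sigma^2)$, define the intervals

$$E_1=[0,\rho^2q_1/\beta],\qquad E_i=[\rho\theta q_i,\rho q_i/\theta]\ \ (1<i<\ell),\qquad E_\ell=[\beta q_\ell,\infty).$$

Let $E$ be their union. Its complement in $[0,\infty)$ consists of finitely many gaps $(b_k,a_k)$, possibly none, with $0<b_1<a_1<b_2<\cdots$. We take $D=f(Q)^{1/2}$, where

$$f(x):=x\prod_k\frac{x+a_k}{x+b_k}=x+\sum_k\mu_k\frac{x}{x+b_k},\qquad \mu_k=(a_k-b_k)\prod_{l\ne k}\frac{a_l-b_k}{b_l-b_k}>0.$$

First, for $b>0$ we have the identity

$$\langle v,bQ(Q+bI)^{-1}v\rangle=\min_{v_1+v_2=v}\ b\|v_1\|^2+\langle v_2,Qv_2\rangle .$$

Apply it to $Av$ with the splitting $Av_1+Av_2$, use (8), and minimize over $v_1+v_2=v$. This gives $A^*Q(Q+bI)^{-1}A\preceq\rho^2Q(\rho^2Q+bI)^{-1}$. Summing over the terms of $f$ yields the following instance of the inequalities in [13, 14]:

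$$A^*f(Q)A\preceq f(\rho^2Q).\tag{9}$$

Second, for $0<x\le y<\infty$,

$$\log\frac{f(y)}{f(x)}=J(E;x,y):=\int_E\Big(\frac1{t+x}-\frac1{t+y}\Big)\,dt.$$

To see this, integrate over $[0,\infty)$ and subtract the gaps. The integrand is nonnegative, so $J$ is monotone and subadditive in the set. Direct integration gives

$$\exp J(E_i;\rho^2q_i,q_i)=\begin{cases}(\beta+1)/(\beta+\rho^2),&i\in\{1,\ell\},\\ (1+\rho\theta)^2/(\rho+\theta)^2,&1<i<\ell,\end{cases}$$

and both values equal $\sigma^{-2}$. Since $E\supseteq E_i$, it follows that $f(\rho^2q_i)\le\sigma^2f(q_i)$ for every $i$. Together with (9), this proves $\|DAD^{-1}\|\le\sigma$.

Finally, $f$ is increasing, so $(\operatorname{cond}D)^2=\exp J(E;q_1,q_\ell)$. The integral $J$ grows when $x$ decreases or $y$ increases. By subadditivity,

$$\begin{aligned}(\operatorname{cond}D)^2&\le\exp\Big(J(E_1;q_1,\infty)+\sum_{1<i<\ell}J(E_i;0,\infty)+J(E_\ell;0,q_\ell)\Big)\\&=\Big(1+\frac{\rho^2}\beta\Big)\,\theta^{-2(\ell-2)}\Big(1+\frac1\beta\Big)=\kappa_\ell(\rho,\sigma)^2.\qquad∎\end{aligned}$$

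### 3.3 The Extremal Matrix

Let $0\le\rho<1$ and $\nu:=\sqrt{1-\rho^2}$. Define $A_\rho\in\mathbb R^{d\times d}$ as the map $w\mapsto z$ given by

$$v_0=0,\qquad z_i=\rho w_i+\nu v_{i-1},\qquad v_i=\nu w_i-\rho v_{i-1}.$$

This is the triangular Toeplitz matrix of a Blaschke factor, cf. [15]. Since $z_i^2+v_i^2=w_i^2+v_{i-1}^2$, we have $\|A_\rho\|\le1$. Since $A_\rho$ is triangular with diagonal $\rho$, we have $\inf_D\|DA_\rho D^{-1}\|=\rho$.

**Lemma 3.** *Let $d\ge2$ and $\sigma:=\|DA_\rho D^{-1}\|$ for a scaling $D$. Then $\sigma>\rho$. If $\rho\sigma<1$, then $D_1/D_d\ge\kappa_d(\rho,\sigma)$.*

*Proof.* The first column of $DA_\rho D^{-1}$ starts with $\rho$ and $\nu^2D_2/D_1$, so $\sigma>\rho$. For every $w$,

$$\sum_iD_i^2(z_i^2-\sigma^2w_i^2)\le0.\tag{10}$$

Choose $w_1=1$, so that $z_1=\rho$ and $v_1=\nu$. For $1<i<d$, choose $w_i=\nu v_{i-1}/(\sigma-\rho)$. Then $z_i=\sigma w_i$, so the $i$th term of (10) vanishes, and $v_i=v_{i-1}/\theta$. Finally, choose $w_d=\rho\nu v_{d-1}/(\sigma^2-\rho^2)$, which gives $z_d^2-\sigma^2w_d^2=\sigma^2\nu^2v_{d-1}^2/(\sigma^2-\rho^2)$. Now (10) reads

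$$D_d^2\,\frac{\sigma^2\nu^4\theta^{-2(d-2)}}{\sigma^2-\rho^2}\le D_1^2(\sigma^2-\rho^2),$$

which is the claim. ∎

## 4 A Guarantee for the SRG Bound

We now apply Lemma 2 to a plant that has first been scaled for performance.

**Theorem 1.** *Let $G\in RH_\infty$ be a plant for $d$ nonlinear blocks of any dimensions, with $\rho(G)\le\rho<1$. Then*

$$\gamma_{\rm SRG}(G)\le c_d(\rho)\,\gamma_\star(G).$$

*This remains true if the infimum defining $\gamma_{\rm SRG}$ is restricted to $K=0$, $\mathcal B=\mathbb D$ and constant scalings $V=W=D$.*

*Proof.* Let $\gamma>\gamma_\star(G)$. Scalings change neither $\mathcal F$ nor $\rho(G)$, so by Proposition 1 we may assume that

$$\|G_{\rm zw}\|\le1,\quad\|G_{\rm zu}\|\le1,\quad\|G_{\rm yw}\|\le\gamma,\quad\|G_{\rm yu}\|\le\gamma.$$

Fix $\rho<\rho'<\sigma<1$. Lemma 2, with $\ell=d$ and level $\rho'$, gives a further scaling after which

$$\|\tilde G_{\rm zw}\|\le\sigma,\qquad\|\tilde G_{\rm yw}\|\,\|\tilde G_{\rm zu}\|\le\gamma\,\kappa_d(\rho',\sigma),\qquad\|\tilde G_{\rm yu}\|\le\gamma.$$

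Take $\mathcal B=\mathbb D$. Every point of $\mathbb D^{-1}-\sigma\mathbb D$ has modulus at least $1-\sigma$. Hence, for all $\tau\in[0,1]$,

$$\operatorname{rad}\mathcal G_\tau\le\gamma+\gamma\,\frac{\kappa_d(\rho',\sigma)}{1-\sigma}.$$

Let $\rho'\downarrow\rho$ and $\gamma\downarrow\gamma_\star(G)$, and take the infimum over $\sigma$. ∎

The proof is constructive. One solves two standard scaled $H_\infty$ problems, namely (4) and the one that defines $\rho(G)$. The loop transformation then follows from the explicit function $f$.

Call an LFR *feedforward of depth $\ell$* if its blocks can be grouped into $\ell$ layers such that each $z_i$ depends only on $u$ and on the outputs of earlier layers. The LTI connections may be dynamic and may skip layers.

**Corollary 1.** *For a feedforward LFR of depth $\ell$ with any number of blocks,*

$$\gamma_{\rm SRG}(G)\le c_\ell(0)\,\gamma_\star(G),\qquad c_\ell(0)=1+\frac{\ell^\ell}{(\ell-1)^{\ell-1}}<1+\mathrm e\,\ell,$$

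*where $0^0:=1$.*

*Proof.* Assign the value $\eta^k$ to all blocks of layer $k$. This scaling $D'$ takes at most $\ell$ values, and $\|D'G_{\rm zw}D'^{-1}\|\to0$ as $\eta\downarrow0$. The same holds after any preliminary scaling. The proof of Theorem 1 therefore applies with $\rho=0$ and with $\ell$ in place of $d$. ∎

## 5 Sharpness under Dynamic Loop Transformations

Theorem 1 uses no shifts, no dynamic multipliers and no phase information. We show that none of these improves the worst case.

For $d\ge1$, $0\le\rho<1$ and $\varepsilon>0$, define

$$\lambda(s)=\frac{\varepsilon-s}{\varepsilon+s},\qquad g(s)=\frac{\lambda(s)}{(s+1)^2},\qquad h(s)=\frac s{s+1}.$$

Let $G^\varepsilon$ be the following plant with $d$ scalar blocks, three inputs and three outputs:

$$z=gA_\rho w+h\,\mathbf e_1u_1,\qquad y=(h\,w_d,\ u_2,\ -u_3)^\top.\tag{11}$$

**Theorem 2.** *The plants (11) satisfy $\rho(G^\varepsilon)=\rho$, $\gamma_\star(G^\varepsilon)=1$ and*

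$$\lim_{\varepsilon\downarrow0}\gamma_{\rm SRG}(G^\varepsilon)=c_d(\rho).$$

*Hence the constants in Theorem 1 and Corollary 1 are the best possible.*

### 5.1 Reduction to a Disk

The set $\mathcal B$ may have any shape. We first show that it can be replaced by a disk with an arbitrarily small loss of separation. The argument combines the convex description of SRGs from [4] with the delay technique of [9].

**Lemma 4.** *Consider a loop transformation of $G^\varepsilon$ and a set $\mathcal B$ as in Section 2.4. Put $\tilde A:=\tilde G_{\rm zw}$, and let $0<\delta<\operatorname{dist}(\mathcal B^{-1},\operatorname{SRG}(\tilde A))$. Then there exist $c\in\mathbb R$ and $r>0$ such that:*

*a. The supremum of $\|\tilde\Phi-cI\|$ over the linear $\Phi\in\mathcal F$ is less than $r$.*

*b. For all $\omega\in\mathbb R\cup\{\infty\}$ and $X\in\mathbb C^{d\times d}$ with $\|X-cI\|\le r$, the matrix $I-\tilde A(j\omega)X$ is invertible and $\|X(I-\tilde A(j\omega)X)^{-1}\|\le1/\delta$.*

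*Proof.* Write $\operatorname{gr}(w,z):=(\|w\|^2,\langle w,z\rangle,\|z\|^2)\in\mathbb R^3$, and define the closed cones

$$\begin{aligned}\mathcal C_1&:=\operatorname{cl}\{\operatorname{gr}(\tilde\Phi z,z)\mid z\in L_2^d,\ \Phi\in\mathcal F\text{ linear}\},\\ \mathcal C_2&:=\operatorname{cl}\{\operatorname{gr}(w,\tilde Aw+\xi)\mid w,\xi\in L_2^d,\ \|\xi\|<\delta\|w\|\}.\end{aligned}$$

Both cones are convex. For $\mathcal C_2$, combine two admissible pairs as $(w,\xi)+S_T(w',\xi')$. By (2), this pair is admissible for large $T$, and its Gram vector tends to the sum of the two Gram vectors.

The generators of $\mathcal C_1$ are the points $\operatorname{gr}(W(\Phi x-Kx),Vx)$. Given $(\Phi,x)$ and $(\Phi',x')$, the linear operator $P_T\Phi P_T+S_T\Phi'S_T^*$ belongs to $\mathcal F$. By causality, it maps $P_Tx+S_Tx'$ to $P_T\Phi x+S_T\Phi'x'$. By (2), the Gram vectors again add in the limit.

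A nonzero point of $\mathcal C_2$ has a positive first coordinate, and at such points $\zeta(w,z)$ is a continuous function of $\operatorname{gr}(w,z)$. On $\mathcal C_2$, its values are within $\delta$ of $\operatorname{SRG}(\tilde A)$ by (3). On $\mathcal C_1$, they lie in the closure of $\mathcal B^{-1}$. Hence $\mathcal C_1\cap\mathcal C_2=\{0\}$.

The sections of the two cones by the plane $\|w\|^2+\|z\|^2=1$ are thus disjoint, compact and convex. So there is a linear functional $\Lambda$ that is at least some $\eta>0$ on the first section and negative on the second. Since $\tilde A$ is strictly proper, $(1,0,0)\in\mathcal C_2$, and the coefficient of $\|w\|^2$ in $\Lambda$ is negative. After normalization,

$$\Lambda(\operatorname{gr}(w,z))=\alpha\|z\|^2-\|w-cz\|^2$$

for some $\alpha,c\in\mathbb R$. On $\mathcal C_1$, this gives $\|\tilde\Phi z-cz\|^2\le(\alpha-\eta)\|z\|^2$. Therefore $\alpha>0$, and part a holds with $r=\sqrt\alpha$.

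For part b, let $w,\xi\in\mathbb C^d$ with $w\ne0$ and $|\xi|\le\delta|w|$, and put $z=\tilde A(j\omega)w+\xi$. Then $(|w|^2,\operatorname{Re}w^*z,|z|^2)\in\mathcal C_2$. For finite $\omega\ne0$ and $|\xi|<\delta|w|$, this follows by using the signals $\sqrt{2/T}\,P_T\operatorname{Re}(w\mathrm e^{j\omega t})$ and $\sqrt{2/T}\,P_T\operatorname{Re}(\xi\mathrm e^{j\omega t})$ with $T\to\infty$. The other cases follow by continuity. Since $\Lambda$ is negative at this point, $|w-cz|>r|z|$.

Now take any $z\ne0$, and put $w=Xz$ and $\xi=(I-\tilde A(j\omega)X)z$. Since $|w-cz|\le r|z|$, either $w=0$ or $|\xi|>\delta|w|$. In both cases $|(I-\tilde A(j\omega)X)z|>\delta|Xz|$, which proves part b. ∎

### 5.2 Proof of Theorem 2

Since $\|g\|=1$, we have $\rho(G^\varepsilon)=\rho$. On the imaginary axis, $|g|+|h|^2=1$. The map $(w,u_1)\mapsto(z,y_1)$ has norm at most that of $\left(\begin{smallmatrix}|g|&|h|\\|h|&0\end{smallmatrix}\right)$, whose eigenvalues are $1$ and $-|h|^2$. Thus $\|G^\varepsilon\|\le1$, and $\gamma_\star(G^\varepsilon)\le1$ by Proposition 1. The channel $y_2=u_2$ gives equality.

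By Theorem 1, it remains to bound $\gamma_{\rm SRG}(G^\varepsilon)$ from below. Let $\varepsilon$ be so small that $t_\varepsilon:=(1+\varepsilon)^{-2}>\rho$. Fix any $K,V,W,\mathcal B$ with $\operatorname{rad}\mathcal G_1<\infty$.

*Step 1: Reduction to radii.* By (5), $\tilde G_{\rm yu}$ is diagonal, and its last two entries are $1$ and $-1$. The inputs $(0,x\cos\psi,x\sin\psi)^\top$ with $0\ne x\in L_2$ show that its SRG contains the unit circle. Adding this circle to a set increases the radius by one, and radii multiply under Minkowski products. Hence

$$\operatorname{rad}\mathcal G_1\ge1+\frac{\|\tilde G_{\rm yw}\|\,\|\tilde G_{\rm zu}\|}{\delta_0},\qquad\delta_0:=\operatorname{dist}(\mathcal B^{-1},\operatorname{SRG}(\tilde A)).\tag{12}$$

Since $g(\infty)=0$ and $h(\infty)=1$,

$$\|\tilde G_{\rm zu}\|\ge|V(\infty)\mathbf e_1|>0,\qquad\|\tilde G_{\rm yw}\|\ge|\mathbf e_d^\top W(\infty)^{-1}|>0.\tag{13}$$

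In particular, $\delta_0>0$. Fix $0<\delta<\delta_0$, and take $c$ and $r$ from Lemma 4.

*Step 2: Eliminating the shift.* Write $\tilde A=\lambda M$, where $M:=(s+1)^{-2}VHA_\rho W^{-1}\in RH_\infty$. Since $g(\varepsilon)=0$, we have $H(\varepsilon)=I$ for every shift $K$. Thus

$$M(\varepsilon)=t_\varepsilon V(\varepsilon)A_\rho W(\varepsilon)^{-1}.\tag{14}$$

For a constant real matrix $\Delta$ with $\|\Delta\|\le1$ and for $\tau\in[0,1]$, define

$$X_0=-WKV^{-1},\qquad X_1=cI+r\Delta/\lambda,\qquad X_\tau=(1-\tau)X_0+\tau X_1.$$

On the extended imaginary axis, $\|X_\tau-cI\|\le r$. For $X_0$ this is Lemma 4.a with $\Phi=0$, and for $X_1$ it follows from $|\lambda|=1$.

Although $X_1$ has a pole at $\varepsilon$, the product $\tilde AX_\tau$ is stable. By Lemma 4.b, $\det(I-\tilde AX_\tau)$ has no zeros on the extended imaginary axis. By the argument principle, its number of right half-plane zeros is therefore independent of $\tau$. This number is zero, because $I-\tilde AX_0=VHV^{-1}$ has a stable inverse. It follows that

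$$F:=\lambda X_1(I-\tilde AX_1)^{-1}=(c\lambda I+r\Delta)(I-c\lambda M-rM\Delta)^{-1}$$

is stable, and $\|F\|\le1/\delta$ by Lemma 4.b.

Now evaluate at $s=\varepsilon$ and use the maximum principle. For every real contraction $\Delta$, the matrix $I-rM(\varepsilon)\Delta$ is invertible and

$$\|r\Delta(I-rM(\varepsilon)\Delta)^{-1}\|\le1/\delta.$$

Choose an orthogonal $U$ with $M(\varepsilon)U\succeq0$. Invertibility for all $\Delta=\beta U$ with $\beta\in[0,1]$, and the norm bound for $\Delta=U$, give

$$r\|M(\varepsilon)\|<1,\qquad\frac1\delta\ge\frac r{1-r\|M(\varepsilon)\|}.\tag{15}$$

*Step 3: Eliminating the multipliers.* Apply Lemma 4.a to $\Phi$ and to $-\Phi$, and subtract. This shows that the supremum of $\|W\Phi V^{-1}\|$ over the linear $\Phi\in\mathcal F$ is less than $r$. The operator $W\Phi V^{-1}$ is an LFR whose diagonal plant blocks are zero. Proposition 1 therefore gives a constant scaling $D$ with

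$$\|DV^{-1}\|\le1,\qquad\|WD^{-1}\|\le r.$$

These bounds hold in particular at $s=\varepsilon$ and $s=\infty$. Put $\sigma:=\|DA_\rho D^{-1}\|$. From (14) and (13), we obtain

$$t_\varepsilon\sigma\le r\|M(\varepsilon)\|<1,\qquad D_1\le\|\tilde G_{\rm zu}\|,\qquad 1/D_d\le r\|\tilde G_{\rm yw}\|.$$

Combining these with (15) yields

$$\frac{\|\tilde G_{\rm yw}\|\,\|\tilde G_{\rm zu}\|}{\delta}\ge\frac{D_1/D_d}{1-t_\varepsilon\sigma}.\tag{16}$$

*Step 4: Passing to the limit.* For $d=1$, the right-hand side of (16) equals $m_\varepsilon:=1/(1-t_\varepsilon\rho)$. For $d\ge2$, we have $\rho\sigma<t_\varepsilon\sigma<1$, so by Lemma 3 it is at least

$$m_\varepsilon:=\inf_{\rho<\sigma<1/t_\varepsilon}\frac{\kappa_d(\rho,\sigma)}{1-t_\varepsilon\sigma}.$$

The number $m_\varepsilon$ does not depend on $K,V,W,\mathcal B$ or $\delta$. Letting $\delta\uparrow\delta_0$ and using (12) gives $\gamma_{\rm SRG}(G^\varepsilon)\ge1+m_\varepsilon$.

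It remains to show that $\liminf_{\varepsilon\downarrow0}m_\varepsilon\ge c_d(\rho)-1$. This is clear for $d=1$. For $d\ge2$, take $\varepsilon_n\downarrow0$ and admissible $\sigma_n$, and pass to a subsequence with $\sigma_n\to\sigma_*\in[\rho,1]$. If $\sigma_*$ is an endpoint, the quotient tends to infinity. Otherwise, it tends to $\kappa_d(\rho,\sigma_*)/(1-\sigma_*)\ge c_d(\rho)-1$.

Finally, for $\rho=0$ the plant (11) is feedforward of depth $d$, so Corollary 1 is sharp as well. ∎

**Remark 1.** In [1], the zero channels of the embedding may also be placed in other positions. For $d\ge3$ and an embedding in $L_2^d$, only $u$ and $y$ in (11) are padded. Moving their zeros does not change any radius, and $\operatorname{SRG}(\tilde G_{\rm yu})$ still contains a point of modulus one. So (12) holds with $-1$ in place of $1$, and the lower bound drops by at most two.

**Remark 2.** Theorem 2 concerns sets $\mathcal B$ that are valid for all of $\mathcal F$, as are the disk bounds used for the LFR examples in [1]. It does not cover methods that use more information about the blocks, such as the absence of memory. It also does not cover transformations that close a feedback loop around $\Phi$, which can move all of $G_{\rm zw}$ into the nonlinearity.

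## 6 Examples

### 6.1 A Cascade of Nonlinearities

Let $R=\phi_d\cdots\phi_1$ with $d\ge2$ and $\Gamma(\phi_i)\le1$, for instance $\phi_i=\sin$. Then $\gamma_\star=1$, and the SRG product rule finds this value. In LFR form, $G_{\rm zw}=A_0$ is the shift matrix, $G_{\rm zu}=\mathbf e_1$, $G_{\rm yw}=\mathbf e_d^\top$ and $G_{\rm yu}=0$.

For $\mathcal B=\mathbb D$ and a scaling $D$, the bound is finite only if $\sigma:=\max_iD_{i+1}/D_i<1$. In that case,

$$\operatorname{rad}\mathcal G_1=\frac{D_1/D_d}{1-\sigma}\ge\frac{\sigma^{1-d}}{1-\sigma}\ge\frac{d^d}{(d-1)^{d-1}},$$

with equality for $D_i=(1-1/d)^i$. For $d=10$, the best scaling gives about 25.8. Collecting the nonlinearities in a single LFR can thus be much worse than treating them one by one.

### 6.2 A Controlled Lur'e Plant

The system in [1, Sec. 6.2] is

$$y=P\big(\phi_1C(u-y)-\phi_2y\big),\qquad C=\frac1{s+1},\qquad P=\frac{30}{s^2+8s-20},$$

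with $\operatorname{SRG}(\phi_1)\subseteq\mathbb D_{[0,1]}$ and $\operatorname{SRG}(\phi_2)\subseteq\mathbb D_{[1,2]}$. Using only these disks, [1] computes the bound 6.13 for centered sectors and 2.33 for another shift.

The filters $\phi_1=1/(1+s/1.8)$ and $\phi_2=1+1/(1+5s)$ satisfy the same disk constraints, since $2\phi_1-1$ and $2\phi_2-3$ are all-pass. For this choice and $s=1.8j$,

$$\frac1{R(s)}=1+\frac{P(s)^{-1}+\phi_2(s)}{\phi_1(s)C(s)}\approx-0.2267+0.3689j,$$

so $|R(1.8j)|>2.309$. With the value reported in [1], we obtain

$$2.309<\gamma_\star\le\gamma_{\rm SRG}\le2.33.$$

No method based on these two disks can improve the reported bound by more than 1%. Shifts can therefore help considerably for a particular plant, although by Theorem 2 they do not improve the worst case.

## 7 Conclusion

We have determined the worst-case conservatism of the SRG gain bound for LFRs with $d$ disk-bounded causal blocks and scaled loop gain at most $\rho<1$. After optimization over stable shifts and stable, stably invertible multipliers, it equals $c_d(\rho)$, which grows as $\mathrm e\,d\,(1+\rho)/(1-\rho)$. An explicit family of constant scalings achieves this guarantee in the limit, independently of the order of the plant. For feedforward systems, the guarantee depends only on the depth. Computing the best dynamic loop transformation for a given plant remains open.

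## Appendix: Proof of Proposition 1

We follow the method of [9, 10]. Inequality (4) states that $\|Dz\|^2+\gamma^{-2}\|y\|^2\le\|Dw\|^2+\|u\|^2$ whenever $(z,y)=G(w,u)$. Applying it to differences of closed-loop signals gives $\gamma_\star\le\gamma$.

Conversely, let $\gamma_0<\gamma$ be the supremum over linear $\Phi$. For $v=(w,u)$ and $(z,y)=Gv$, put

$$q(v):=\big(\|y\|^2-\gamma^2\|u\|^2,\ \|z_1\|^2-\|w_1\|^2,\ \dots,\ \|z_d\|^2-\|w_d\|^2\big).$$

The closure $\mathcal Q$ of $\{q(v)\mid\|v\|=1\}$ is compact. It is convex by (2), applied to $\sqrt\beta\,v+\sqrt{1-\beta}\,S_Tv'$. If $\mathcal Q$ does not meet the nonnegative orthant, separation gives $p=(p_0,\dots,p_d)\ge0$ with $p^\top q<0$ on $\mathcal Q$. By compactness, we may take all $p_i>0$. Then $D_i^2=p_i/(p_0\gamma^2)$ satisfies (4).

Suppose instead that $\mathcal Q$ meets the orthant. For any $\eta>0$, there is then a compactly supported $v$ with $\|v\|=1$, $\|y\|>\gamma\|u\|-\eta$ and $\|z_i\|>\|w_i\|-\eta$ for all $i$. Fix an integer $N\ge\eta^{-2}$. Choose $T$ such that $P_Tv=v$, $\|P_Tz_i\|>\|w_i\|-\eta$ and $\sqrt N\|(I-P_T)Gv\|\le\eta$.

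For each $i$, there is a linear contraction $X_i$ of rank at most one, acting between signals on $[0,T]$, with $\|X_iP_Tz_i-w_i\|\le\eta$. Let $\phi_i$ apply $X_i$ to its input on each interval $[kT,(k+1)T)$ and emit the result on the next interval. This defines a linear $\Phi\in\mathcal F$.

The operator $\Sigma:=N^{-1/2}\sum_{k=0}^{N-1}S_{kT}$ commutes with $G$, has norm at most $\sqrt N$, and is isometric on signals supported in $[0,T]$. We have

$$\phi_i\Sigma P_Tz_i=S_T\Sigma X_iP_Tz_i,\qquad\|S_T\Sigma w_i-\Sigma w_i\|\le2\eta.$$

Hence $\|\phi_i\Sigma z_i-\Sigma w_i\|\le4\eta$. Also, $\|\Sigma y\|\ge\|y\|-2\eta$.

Thus $\Sigma w$ and $\Sigma y$ are the closed-loop responses to the input $\Sigma u$, with a disturbance of norm at most $4\sqrt d\,\eta$ added to the output of $\Phi$. Since $\rho(G)<1$, there is a constant $C$, independent of $\Phi$ and $\eta$, such that

$$\gamma\|u\|-3\eta\le\|\Sigma y\|\le\gamma_0\|u\|+C\eta,\qquad1=\|\Sigma v\|\le C(\|u\|+\eta).$$

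The first inequality forces $\|u\|=O(\eta)$, which contradicts the second for small $\eta$. ∎
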